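# Between XOR and OR: The Limits of Demand Queries for Atomic Bidding Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidding language $L_k$ values a bundle by the best packing of at most $k$ atomic bids. Its two extremes, XOR and OR, are easy to learn with value and demand queries. We ask how the number of queries depends on $k$, and find that the languages in between are hard. For fixed $k$, a bid with $t$ atoms requires $\Omega(t^k)$ queries. With $m$ goods and $2m$ atoms, the number is $\binom mk^{\Theta(1)}$ for all $k\le m-2$. This refutes a published learning theorem for atomic languages. We also show that OR takes $2^{\tilde\Theta(\sqrt m)}$ value and equivalence queries, so demand and equivalence queries are incomparable. With all three query types, every $L_k$ and even $\mathrm{OR}^*$ can be learned in polynomially many queries. The Vickrey-Clarke-Groves outcome can be found with polynomially many value and demand queries alone, using short $\mathrm{OR}^*$ prices.

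## 1 Introduction

In a combinatorial auction an agent has a value for each of exponentially many bundles, so the center must choose carefully what to ask. Lahaie and Parkes [2004] showed how to base this choice on algorithms for exact learning. Lahaie, Constantin and Parkes [2005] extended the approach to *atomic* bidding languages. Their main example is the hierarchy $L_1,\dots,L_m$ on $m$ goods, in which at most $k$ disjoint atomic bids may be combined. Here $L_1$ is XOR and $L_m$ is OR.

We ask how the cost of learning changes along this hierarchy. Theorem 1 of Lahaie *et al.* [2005] suggests that there is nothing to ask. It states that a bid with $t$ atoms, in any atomic language, can be learned with $t(m+1)+1$ demand queries and $t$ value queries.

Our main result is that this statement, although true at both ends of the hierarchy, fails already for $L_2$. It fails for every algorithm, even with randomization and arbitrary bundle prices. For $t=2m$ the cost follows the binomial coefficient $\binom mk$, up to a constant in the exponent.

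We then ask the same question about equivalence queries. The answers are summarized below. For equivalence queries the cost includes the number of atoms in a hypothesis, and the entries for OR take $t$ polynomial in $m$ and at least $m$.

| Queries besides value queries | Polynomial exactly when | Fixed $k\ge2$ | OR |
|---|---|---|---|
| Demand | $\min\{k,m-k\}$ is bounded | $\Omega(t^k)$, $O(mt^k)$ | $O(mt)$ (known) |
| Equivalence | $k$ is bounded | $\Omega(t^k)$, $O(mt^k)$ | $2^{\tilde\Theta(\sqrt m)}$ |
| Both | always | $O(mt(m+\log t))$ | $O(mt)$ |

These results also address the two problems left open by Lahaie *et al.* [2005]. They conjectured that demand queries are strictly more powerful than equivalence queries, with OR as the evidence. We prove the separation for OR, and an exponential separation in the opposite direction. They also asked for an algorithm that learns $\mathrm{OR}^*$. We show that its query complexity is polynomial with demand and equivalence queries together, and with neither separately.

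Finally, the failure of learning does not prevent elicitation. Polynomially many value and demand queries determine the Vickrey-Clarke-Groves (VCG) outcome, with each price function an XOR of $m$ bids in the agent's own language. These positive results bound the number and size of queries. They do not make the center's computation polynomial.

**Related Work.** Blum *et al.* [2004] prove lower bounds for demand queries with linear prices, and show that elicitation can be easier than learning. Nisan and Segal [2005] prove an exponential lower bound for bundle prices, for a specially constructed allocation problem. Goldberg *et al.* [2020] study learning in the product-mix bidding language, and Lahaie and Lubin [2025] derive iterative VCG auctions from linear programs. We know of no earlier superpolynomial lower bound for $L_k$ with bundle prices, or for OR with value and equivalence queries.

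Several of our tools come from learning theory. Lemma 1 adapts the adversary arguments of Angluin [1988; 1990]. Section 5 uses halving with membership queries [Hegedűs, 1995; Hellerstein *et al.*, 1996] and the sampling of candidates [Bshouty *et al.*, 1996]. Its closest Boolean analogue is due to Balcázar *et al.* [2002], who characterize query complexity for general query types and learn DNF with proper subset and superset queries. The split into small and large atoms in Theorem 2 follows the pattern of subexponential algorithms for DNF [Bshouty, 1997].

## 2 Preliminaries

There is a set $G$ of $m\ge2$ goods and a set $N$ of $n$ agents with quasi-linear utilities. A *valuation* is a monotone function $v:2^G\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. The center knows a number $K$ that exceeds all values. We write $[r]=\{1,\dots,r\}$, use $\mathbf 1[\cdot]$ for indicators, and take $\log$ to base 2.

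### 2.1 Bidding Languages

A *bid* is a list of *atoms* $(B,w)$, where $B$ is a nonempty bundle and $w\ge0$. A *packing* of $S$ is a set of atoms whose bundles are pairwise disjoint subsets of $S$. In $L_k$, the value of $S$ is the largest total value of a packing of $S$ with at most $k$ atoms. Let $L_k(t)$ be the class of valuations that have such a bid with at most $t$ atoms.

An *atomic language* [Lahaie *et al.*, 2005] is a way of evaluating bids with three properties:

- L1. The bundle of each atom receives its listed value.
- L2. The value of $S$ depends only on the atoms inside $S$.
- L3. Adding atoms lowers no value.

Every target bid in our lower bounds satisfies L1. Our upper bounds for $L_k$ do not need it.

An $\mathrm{OR}^*$ bid also declares some pairs of atoms to be in conflict, and admits exactly the conflict-free packings. This is equivalent to the definition by dummy goods [Nisan, 2000]. The class $\mathrm{OR}^*(t)$ is defined like $L_k(t)$.

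We have $L_k(t)\subseteq\mathrm{OR}^*(kt)$: take $k$ copies of the bid, and let all atoms within a copy conflict. The XOR, or pointwise maximum, of several $\mathrm{OR}^*$ bids is an $\mathrm{OR}^*$ bid with the same atoms: let atoms from different bids conflict.

### 2.2 Queries

**Value query.** On $\mathrm{VALUE}(S)$ the agent reports $v(S)$.

**Demand query.** On $\mathrm{DEMAND}(S,p)$ the agent says YES if $S$ maximizes $v-p$, and otherwise names a strictly better bundle. Thus if $p(\emptyset)=0$, the query $\mathrm{DEMAND}(\emptyset,p)$ either confirms that $v\le p$ or yields a bundle $T$ with $v(T)>p(T)$.

**Equivalence query.** On $\mathrm{EQUIV}(h)$ the agent says YES if $h=v$, and otherwise names a bundle on which they differ. The hypothesis $h$ may be written in $\mathrm{OR}^*$ or in any $L_j$.

To *learn* a class is to identify any target in it exactly, whichever legal replies are given. Our algorithms are deterministic. Our lower bounds apply to randomized algorithms that succeed with probability $2/3$. They allow arbitrary price functions, and hold even if the agent always names a best response.

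### 2.3 The VCG Outcome and UCE Prices

An *economy* is one of the sets $N$ and $N\setminus\{j\}$, for $j\in N$. Let $W(E)$ be the optimal welfare of economy $E$. The VCG outcome is an efficient allocation $S^*$ together with the payments $W(N\setminus\{j\})-\sum_{i\ne j}v_i(S_i^*)$.

Prices $(p_i)_{i\in N}$ are *universal competitive equilibrium* (UCE) prices if each economy has an allocation that maximizes both the seller's revenue and the utility of each of its agents.

### 2.4 Decoys

Each of our lower bounds exhibits a valuation that the target can imitate for a long time.

**Definition 1** *A valuation $f$ is an* $\varepsilon$-decoy *for a class $\mathcal C$ if there is a finitely supported distribution of targets $v\in\mathcal C\setminus\{f\}$ with $\Pr[v(S)\ne f(S)]\le\varepsilon$ for every bundle $S$. It is an* upper *decoy if, in addition, $v\le f$ always.*

Call a nonempty bundle $S$ *essential* for $f$ if $f(S)>\sum_i f(T_i)$ for every family of pairwise disjoint proper subsets $T_i$ of $S$.

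**Lemma 1** *Let $f$ be an $\varepsilon$-decoy with random target $v$, and consider an algorithm that makes at most $Q$ queries. Suppose that either*

*(a) $f$ is an upper decoy, and the algorithm uses value and demand queries; or*

*(b) $f$ has at least $M$ essential bundles, and the algorithm uses value queries and equivalence queries with fewer than $M$ atoms.*

*Then the agent can reply so that, for each setting of the algorithm's coins, one fixed transcript occurs with probability at least $1-Q\varepsilon$. The algorithm outputs $v$ with probability at most $(Q+1)\varepsilon$.*

*Proof.* We assign to each query a default reply and a witness bundle, neither depending on $v$. The default reply will be legal whenever $v$ and $f$ agree on the witness.

For $\mathrm{VALUE}(S)$, the reply is $f(S)$ and the witness is $S$.

For $\mathrm{DEMAND}(S,p)$ in case (a), the reply is YES, with witness $S$, if $S$ maximizes $f-p$. Otherwise the reply and the witness are a fixed maximizer $T$. Since $v\le f$, a maximizer of $f-p$ on which $v$ equals $f$ also maximizes $v-p$. In the second case it is strictly better than $S$, because $f(T)-p(T)>f(S)-p(S)\ge v(S)-p(S)$.

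For $\mathrm{EQUIV}(h)$ in case (b), note that every atom $(B,w)$ of a bid representing $f$ has $w\le f(B)$. Each essential bundle must therefore be the bundle of an atom in such a bid. Hence $h\ne f$. The reply and the witness are a fixed bundle on which $h$ and $f$ differ.

The agent gives the default reply whenever it is legal. Fix the coins. The run with default replies has at most $Q$ witnesses, and the first claim follows by a union bound. The output of this run is either $f$, which is never correct, or differs from $f$ on some bundle, in which case it equals $v$ with probability at most $\varepsilon$. □

In both cases, learning requires $Q\ge 2/(3\varepsilon)-1$.

## 3 Learning $L_k$ with Demand Queries

### 3.1 Silent Atoms

The algorithm of Lahaie *et al.* [2005] maintains a *manifest* bid $\tilde v$ and uses $\mathrm{DEMAND}(\emptyset,\tilde v)$ to find an undervalued bundle. Their subroutine findNewAtomic shrinks this to a minimal undervalued bundle with at most $m$ demand queries. That bundle is then added to the manifest at its true value. The analysis relies on its always being an atom of the target.

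Call an atom $(B,w)$ *silent* if the other atoms already give $B$ the value $w$. The analysis is correct when the target has no silent atoms. In that case every undiscovered atom is undervalued, by L1 and L3. So all atoms strictly inside a minimal undervalued bundle have been discovered, and by L2 the bundle is itself an atom. In XOR and OR a silent atom can be deleted without changing the valuation, so the theorem stands for these languages.

In $L_k$, a silent atom can matter because it uses one place in a packing where its parts would use several. Consider the $L_2$ bid
$$(a,1),\quad(b,1),\quad(c,1),\quad(d,1),\quad(ab,2).$$
It has $v(abc)=v(abcd)=3$. A correct manifest must contain the four singletons. The algorithm never adds a pair, since a pair is not undervalued once its singletons are known. It must therefore add $(abc,3)$, which makes $\tilde v(abcd)\ge4$.

### 3.2 Lower Bounds

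We now show that no other algorithm avoids this difficulty. A *block* with $d\ge2$ *labels* is a set of goods together with $d$ distinct nonempty subsets of equal size. One can use the singletons of $d$ goods, or half-size subsets of $2\lceil\log d\rceil$ goods. Blocks are disjoint from each other and from all other named goods. Goods that a construction does not mention are worthless.

The first construction is for small $k$. Take goods $c_0,\dots,c_k$ and $k$ blocks, where block $j$ has labels $Z_{j,1},\dots,Z_{j,d}$. Put $A_{j,a}=\{c_j\}\cup Z_{j,a}$. For $x\in[d]^k$, let $v_x$ be the $L_k$ valuation with atoms

- $(\{c_0\},1)$;
- $(A_{j,a},1)$ for all $j$ and $a$;
- $(\{c_0\}\cup A_{j,a},2)$ for all $j$ and all $a\ne x_j$.

There are at most $2kd$ atoms, and L1 holds.

**Lemma 2** *The class $\{v_x\}$ has an upper $d^{-k}$-decoy.*

*Proof.* Let
$$f(S)=\mathbf 1[c_0\in S]+|\{j: A_{j,a}\subseteq S\text{ for some }a\}|.$$
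The value of an atom is the number of goods $c_0,\dots,c_k$ that it contains, so $v_x\le f$. If $f(S)\le k$, the atoms of value 1 attain $f(S)$. If $f(S)=k+1$, then $k$ atoms attain this value exactly when $S$ contains an atom of value 2.

Thus $v_x(S)<f(S)$ if and only if $c_0\in S$ and, for every $j$, the set $\{a:A_{j,a}\subseteq S\}$ equals $\{x_j\}$. Every $x$ has such a bundle, and no bundle serves two values of $x$. Choose $x$ uniformly. □

With $d=2$ and singleton labels, this gives a lower bound of $\Omega(2^{m/3})$ for $m=3k+1$. Each atom has at most three goods and value 1 or 2.

The second construction is for large $k$. Suppose that $\ell\ge1$, $d\ge2$ and
$$3\ell d\le k+\ell+1\le m.$$
In particular $\ell\le k$. Take a set $H$ of $k+\ell+1$ goods, and disjoint triples $X_{j,a}\subseteq H$ for $j\in[\ell]$ and $a\in[d]$. For $x\in[d]^\ell$, let $u_x$ be the $L_k$ valuation whose atoms are the singletons of $H$, with value 1, and the *chosen* triples $X_{j,x_j}$, with value 3. There are at most $2m$ atoms, and L1 holds.

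**Lemma 3** *The class $\{u_x\}$ has an upper $d^{-\ell}$-decoy.*

*Proof.* Let $f(S)=|S\cap H|$. If $S$ contains $\tau$ chosen triples, then $u_x(S)=\min\{f(S),k+2\tau\}$. Put $\rho=|H\setminus S|$. Then $u_x(S)<f(S)$ exactly when $\rho+2\tau\le\ell$.

Since $\rho\ge\ell-\tau$, this forces $\tau=0$ and $\rho=\ell$. So $u_x(S)<f(S)$ if and only if $H\setminus S$ consists of one good from each chosen triple. Every $x$ has such a bundle, and the bundle determines $x$. Choose $x$ uniformly. □

### 3.3 The Query Complexity of $L_k$

Two simple algorithms nearly match these bounds.

**Lemma 4** *The class $L_k(t)$ can be learned with $O\big(m\sum_{i\le k}\binom ti\big)$ value and demand queries. It can also be learned with $O(mt)+\sum_{i>k}\binom mi$ such queries.*

*Proof.* For the first bound, the target is an XOR bid with at most one atom for each packing of at most $k$ atoms. Learn it as an XOR bid.

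For the second bound, ask value queries on all bundles with more than $k$ goods. On the remaining bundles, $v$ equals the OR valuation $u$ with the same atoms. Run the algorithm of Section 3.1 with an OR manifest $\tilde v$, adding to the prices an atom $(T,K)$ for each $T$ of size $k+1$. Only bundles of size at most $k$ are returned, and $\tilde v\le u$ throughout because $u$ is superadditive.

Let $S$ be a minimal undervalued bundle. If $S$ were not the bundle of a target atom, an optimal packing $\{(B_i,w_i)\}$ of $S$ would use only proper subsets. This would give
$$v(S)=\sum_i w_i\le\sum_i v(B_i)\le\sum_i\tilde v(B_i)\le\tilde v(S),$$
a contradiction. After at most $t$ additions, $\tilde v=v$ on all bundles of size at most $k$. □

**Theorem 1** *Let $Q_k(m,t)$ be the number of value and demand queries needed to learn $L_k(t)$.*

*(a) For fixed $k$, all $t\ge4k$ and all $m\ge4k\log t$, we have $Q_k(m,t)=\Omega(t^k)$ and $Q_k(m,t)=O(mt^k)$.*

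*(b) There are absolute constants $c,c'>0$ such that, for all large $m$ and all $1\le k\le m-2$,*
$$\binom mk^{c}\le Q_k(m,2m)\le\binom mk^{c'}.$$

*Hence, for $k=k(m)$, a number of queries polynomial in $m$ and $t$ suffices if and only if $\min\{k,m-k\}$ is bounded.*

*Proof.* The upper bound in (a) is Lemma 4. For the lower bound, apply Lemmas 1 and 2 with $d=\lfloor t/(2k)\rfloor$. The construction needs $1+k(1+2\lceil\log d\rceil)\le4k\log t$ goods.

For the upper bound in (b), note that $m\le\binom mk$. If $k\le m/2$, use the first algorithm and
$$\sum_{i\le k}\binom{2m}i\le(2em/k)^k\le(m/k)^{4k}\le\binom mk^4.$$
If $k>m/2$, use the second algorithm and $\sum_{i>k}\binom mi\le m\binom mk$.

For the lower bound, put $\kappa=\min\{k,m-k\}$, so that $\log\binom mk=\Theta(\kappa\log(m/\kappa))$.

- If $3k+1\le m$, use Lemma 2 with singleton labels and $d=\lfloor(m-1)/k\rfloor-1$. This takes at most $m$ goods and $2m$ atoms, and $k=\kappa$.
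- Otherwise $k\ge m/3$. Use Lemma 3 with $\ell=\min\{m-k-1,\lfloor k/5\rfloor\}$ and $d=\lfloor(k+\ell+1)/(3\ell)\rfloor$. Since $m-k\ge2$, we have $\ell=\Theta(\kappa)$.

In both cases $d\ge2$ and $d=\Omega(m/\kappa)$, so $\log d=\Omega(\log(m/\kappa))$. Lemma 1 gives the bound. The last assertion follows from (b) and Lemma 4. □

For $k=2$ and $m=\lceil8\log t\rceil$, part (a) requires $\Omega(t^2)$ queries, whereas Theorem 1 of Lahaie *et al.* [2005] would give $O(t\log t)$. The exponent is also exact near OR: Lemmas 1, 3 and 4 give $Q_{m-j}(m,2m)=\Theta(m^{j-1})$ for each fixed $j\ge3$.

## 4 Learning $L_k$ with Equivalence Queries

A single equivalence query identifies any of the valuations $v_x$ of Lemma 2. Their decoy $f$ is a short OR bid, and every counterexample to it reveals $x$. We now show that equivalence queries have a different weakness, which persists all the way to OR.

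Both constructions in this section have the same frame. A set $C$ of *core* goods is partitioned at random into $B_1,\dots,B_r$, where $r\ge2$. There are $r$ blocks with labels $Z_{j,a}$, for $a\in[d]$. The target has $rd$ *hidden* atoms, with bundles $B_j\cup Z_{j,a}$.

Call a bundle *complete* if it contains $C$ and a label from every block. A bundle has a packing with $r$ hidden atoms exactly when it is complete, whatever the partition. We will add public atoms that almost always outbid any smaller number of hidden atoms. The learner then sees $d^r$ minimal complete bundles and no way to decompose them.

### 4.1 The OR Language

Let $d=2^b$ with $b\ge1$, and let $q=4(b+1)$. The core is a union of disjoint *pairs* of goods, with $q$ pairs for each two-element set $\{i,j\}\subseteq[r]$. For each such pair, an independent fair coin sends one good to $B_i$ and the other to $B_j$. Thus every $B_j$ has $s=q(r-1)$ goods.

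The target is the OR bid in which each pair has value $2r$ and each hidden atom has value $rs+1$. No atom contains another, so L1 holds. The number of goods is $qr(r-1)+2br\le8br^2$. Let $\pi(S)$ be the number of pairs contained in $S$, and put
$$f(S)=2r\,\pi(S)+r\cdot\mathbf 1[S\text{ is complete}].$$

**Lemma 5** *The valuation $f$ is a $d^{-r}$-decoy with at least $d^r$ essential bundles.*

*Proof.* Proper subsets of a minimal complete bundle are incomplete, and $\pi$ is superadditive and monotone. So all $d^r$ minimal complete bundles are essential. Also $v\ne f$, since $f$ vanishes on the bundle of each hidden atom.

Fix $S$. A packing contains at most one hidden atom for each index $j$. Let $J$ be the set of indices it uses. The best packing with $J=\emptyset$ has value $2r\pi(S)$. A packing with $J=[r]$ exists exactly when $S$ is complete, and has value $r|C|+r=f(S)$. So $v(S)=f(S)$ unless some optimal packing has $\emptyset\ne J\ne[r]$.

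Fix such a set $J$. Call a pair *inner* if both of its indices are in $J$, and *crossing* if exactly one is. Let there be $g$ inner pairs and $c$ crossing pairs. Then
$$|J|s=2g+c,\qquad c=q|J|(r-|J|)\ge q(r-1).$$
Let $c_S$ be the number of crossing pairs contained in $S$. None of these numbers depends on the coins.

Suppose that $c_S>c/2$. In a packing of $S$ with index set $J$, replace the hidden atoms by the $g$ inner pairs and these $c_S$ crossing pairs. The result is a packing of $S$, and its value is larger by
$$2r(g+c_S)-r(2g+c)-|J|=r(2c_S-c)-|J|>0.$$
So $J$ is not the index set of an optimal packing.

Suppose instead that $c_S\le c/2$. At least $c/2$ crossing pairs have a good outside $S$. A packing with index set $J$ requires $\bigcup_{j\in J}B_j\subseteq S$, and hence a particular outcome of the coin for each of these pairs. This has probability at most $2^{-c/2}$.

Summing over $J$ and using $2(r-1)\ge r$, we obtain
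$$\Pr[v(S)\ne f(S)]\le2^{r-2(b+1)(r-1)}\le2^{-br}.\qquad\square$$

**Theorem 2** *Let $m\le t\le2^{m/16}$. There is $M=2^{\Omega(\sqrt{m\log t})}$ such that learning OR bids with $t$ atoms from value and equivalence queries requires $\Omega(M)$ queries or a hypothesis with at least $M$ atoms. Conversely, $2^{O(\sqrt{m\log m\log t})}$ queries suffice, using OR hypotheses with at most that many atoms.*

*Proof.* For the lower bound, take $b=\lfloor\frac12\log t\rfloor$ and $r=\lfloor\sqrt{m/(8b)}\rfloor\ge2$. The construction has at most $m$ goods and at most $m/2+r2^b\le t$ atoms. Apply Lemmas 1 and 5 with $M=2^{br}$.

For the upper bound, let $\sigma=\lceil\sqrt{m\log t/\log m}\,\rceil$, and call a nonempty bundle *small* if it has at most $\sigma$ goods. Start with the OR hypothesis $h$ whose atoms are $(A,v(A))$ for all small $A$. We only ever add bundles at their true values, so $h\le v$ by superadditivity, and $h=v$ on small bundles.

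Given a counterexample $S$, use value queries to look for a small $A\subseteq S$ with $v(S)=v(A)+v(S\setminus A)$. If there is one, replace $S$ by $S\setminus A$ and repeat. The new bundle is still a counterexample, since
$$v(S\setminus A)=v(S)-v(A)>h(S)-h(A)\ge h(S\setminus A).$$
When no such $A$ exists, add $(S,v(S))$ to $h$ and ask the next equivalence query.

An optimal packing of this final $S$ uses no small atom and leaves no good uncovered, because either would supply a set $A$. So $S$ is a union of at most $m/\sigma$ atomic bundles of the target. There are at most $(t+1)^{m/\sigma}$ such unions. Each is added at most once, at a cost of $O((m+1)^{\sigma+1})$ queries. □

The lower bound extends to finding an efficient allocation. Add a second agent with a known additive valuation. It values each core good at $r$, each good of block $r$ at more than $v(G)$, and all other goods at zero. This agent must receive block $r$.

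Compared with giving it the core as well, a pair used by the first agent gains nothing, a hidden atom gains 1, and a wasted core good loses $r$. So an efficient allocation uses hidden atoms with indices $1,\dots,r-1$. As $B_r$ contains no pair, the second agent's share of the core is exactly $B_r$. A fixed allocation has this property with probability at most $2^{-s}\le d^{-r}$, and the first claim of Lemma 1 applies.

Demand queries learn OR with $O(mt)$ queries, so they can be superpolynomially more powerful than equivalence queries. By Lemma 2 they can also be exponentially less powerful.

### 4.2 The Intermediate Languages

The public packings above use many atoms. For small $k$ we need a single public atom to do the same work.

Let $y=\lceil2r\ln(rd^r)\rceil$. The core now has one *row* of $r$ goods for each two-element subset of $[y]$. Each row is distributed among $B_1,\dots,B_r$ by an independent uniformly random bijection. For $i\in[y]$, let $R_i$ be the union of the rows whose index contains $i$. Each $R_i$ is a public atom of value $r^2$, and each hidden atom has value $r+1$.

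No atom contains another, so L1 holds. Every $R_i$ meets every other atom. Packings therefore have at most $r$ atoms, and the bid defines the same valuation in every $L_k$ with $k\ge r$. It has $y+rd$ atoms and $O(r^5\log^2d)$ goods. Put
$$f(S)=r^2\cdot\mathbf 1[R_i\subseteq S\text{ for some }i]+r\cdot\mathbf 1[S\text{ is complete}].$$

**Lemma 6** *The valuation $f$ is a $d^{-r}$-decoy with at least $d^r$ essential bundles.*

*Proof.* Among disjoint proper subsets of a minimal complete bundle, none is complete and at most one contains a public atom. So the bundle is essential. Again $v\neq f$, since $f$ vanishes on the hidden atoms.

If $S$ contains a public atom, then $v(S)=f(S)$, because $r-1$ hidden atoms are worth $r^2-1$ and $r$ of them are worth $r^2+r$. Otherwise $f(S)=0$, and the indices of the rows not contained in $S$ cover $[y]$. There are thus at least $y/2$ such rows. A positive value requires $B_j\subseteq S$ for some $j$, which has probability at most $r(1-1/r)^{y/2}\le d^{-r}$. □

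**Theorem 3** *For each fixed $k\ge2$ there is a constant $c_k$ such that, for large $t$ and $m\ge c_k\log^2t$, learning $L_k(t)$ from value and equivalence queries requires $\Omega(t^k)$ queries or a hypothesis with $\Omega(t^k)$ atoms. For $k=k(m)$, polynomially many such queries of polynomial size suffice if and only if $k$ is bounded.*

*Proof.* For the first claim, apply Lemmas 1 and 6 with $r=k$ and $d=\lfloor t/(2k)\rfloor$.

If $k$ is unbounded, take $r=\min\{k,\lfloor m^{1/6}\rfloor\}$ and $d=\lfloor\sqrt m\rfloor$. For large $m$ this uses at most $m$ goods and $m$ atoms, and gives the bound $m^{\Omega(r)}$. If $k$ is bounded, the target is an XOR bid with $O(t^k)$ atoms. XOR bids can be learned with $O(m)$ value and equivalence queries per atom, using hypotheses no larger than the target [Lahaie and Parkes, 2004]. □

## 5 Elicitation with Manifests that Overestimate

Demand queries can confirm upper bounds on a valuation. We therefore use a manifest that lies above the target, and do not try to identify individual atoms.

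### 5.1 Finding an Upper Bound

Values are real, so we count the dimensions of sets of candidates. View valuations as points of $\mathbb R^{2^m}$. Say that a class has *complexity at most* $D\ge1$ if it can be partitioned into finitely many *pieces* $P$ with $\sum_P2^{\dim P}\le2^D$. Here $\dim P$ is the dimension of the affine hull of $P$.

**Lemma 7** *The class $L_k(t)$ has complexity $O(t(m+k\log t))$, and $\mathrm{OR}^*(t)$ has complexity $O(t(m+t))$.*

*Proof.* Pad each bid to exactly $t$ atoms with atoms of value zero. Fix the bundles, in at most $2^{mt}$ ways. For $\mathrm{OR}^*$, also fix the conflicts, in at most $2^{t^2}$ ways.

The difference in value between two admissible packings is a linear form in the vector $w\in\mathbb R^t$ of atom values. The number $F$ of these forms is at most $(t+1)^{2k}$ for $L_k$ and at most $4^t$ for $\mathrm{OR}^*$. By the standard bound on the faces of a hyperplane arrangement, they take at most $(2F+1)^t$ sign patterns.

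Within a sign pattern, each bundle has a fixed optimal packing. The valuation is then a linear function of $w$, so it ranges over a set of dimension at most $t$. Remove overlaps between these sets to obtain a partition. □

The next lemma turns a near-consensus of candidates into short prices.

**Lemma 8** *Let $f:2^G\to\mathbb R$, and let $u$ be a random valuation with finite support such that $\Pr[u(S)\ne f(S)]\le1/(4m)$ for all $S$. Then $f=\min\{p_1,\dots,p_{m+1}\}$, where each $p_j$ is the maximum of $m$ valuations from the support. If $u\le f$ always, then $f=p_1$.*

*Proof.* Let $p$ be the maximum of $m$ independent copies of $u$. The inequality $p\ge f$ fails with probability at most $2^m(4m)^{-m}\le1/4$. For each $S$, we have $\Pr[p(S)>f(S)]\le1/4$. So with probability at least $1/2$, both $p\ge f$ and $p(S)=f(S)$.

By averaging, for any nonempty family of bundles there is a choice $p\ge f$ that equals $f$ on at least half of them. Choosing greedily $m+1$ times covers all $2^m$ bundles. If $u\le f$ always, then $f\le p_1\le f$. □

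The center keeps a set of *survivors*, initially the whole class, which always includes the target. The *weight* of a piece is zero if it has no survivors. Otherwise it is $2^j$, where $j$ is the affine dimension of its survivors. The total weight $\Phi$ never increases, and $1\le\Phi\le2^D$.

A piece *votes* for value $z$ at $S$ if all its survivors give $S$ that value. Fix $\delta\le1/(8m)$. A bundle is *settled* if one value receives votes of weight at least $(1-\delta)\Phi$.

**Algorithm 1** findUpperBound

1. While some bundle $S$ is unsettled, ask $\mathrm{VALUE}(S)$ and discard the survivors that disagree with the reply.
2. Let $f(S)$ be the winning value at each $S$. Choose one survivor from each piece of positive weight, and draw $u$ among them in proportion to the weights. Obtain $p_1,\dots,p_{m+1}$ from Lemma 8, and ask $\mathrm{DEMAND}(\emptyset,p_j)$ for each $j$.
3. If every reply is YES, return $f$. Otherwise some reply $S$ has $v(S)>p_j(S)\ge f(S)$. Discard the survivors that give $S$ the value $f(S)$, and go to step 1.

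The returned function $f=\min_jp_j$ is a valuation, and the replies certify that $v\le f$.

Whenever we discover that $v(S)\ne f(S)$, we discard survivors as in step 3, and call this a *refutation*. It multiplies $\Phi$ by at most $\delta$, so there are at most $D$ refutations over all calls.

In step 1, the pieces that do not vote for the reported value have weight more than $\delta\Phi$. Each of them either loses all its survivors or drops in dimension. So $\Phi$ is multiplied by at most $1-\delta/2$, and step 1 makes at most $2D/\delta$ queries over all calls.

### 5.2 Computing the VCG Outcome and Learning

**Theorem 4** *Let $\mathcal C$ have complexity at most $D$. The following hold with every quoted price function and hypothesis a maximum of $m$ members of $\mathcal C$.*

*(a) For $n$ agents with valuations in $\mathcal C$, the VCG outcome and UCE prices can be found with $O(nmD)$ value and demand queries.*

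*(b) The class can be learned with $O(mD)$ value, demand and equivalence queries.*

*(c) If $\mathcal C$ has no upper $\varepsilon$-decoy, it can be learned with $O((m+1/\varepsilon)D)$ value and demand queries.*

*Proof.* (a) Take $\delta=1/(8m)$ and obtain $f_i\ge v_i$ for every agent. Consider the economies one at a time. For economy $E$, compute an allocation $S^E$ maximizing $\sum_{i\in E}f_i(S_i)$. Ask value queries on its nonempty bundles, of which there are at most $m$.

If some $v_i(S^E_i)\ne f_i(S^E_i)$, we have a refutation. Call Algorithm 1 again for agent $i$, and retry $E$. Otherwise $S^E$ is efficient for $E$, since $v_i\le f_i$ with equality on the allocated bundles. Record the allocation and its values, and move on. The recorded values determine the VCG payments.

There are at most $nD$ refutations. So at most $nD+n+1$ allocations are tested, and step 2 runs at most $n(D+1)$ times. Including step 1, the total is $O(nmD)$ queries.

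Let $p_i$ be the pointwise minimum of all functions returned for agent $i$. Fix $E$, and let the $f_i$ be those in use when $S^E$ was recorded. Then $v_i\le p_i\le f_i$, with equality at $S_i^E$ for $i\in E$. The first inequality shows that $S_i^E$ maximizes agent $i$'s utility. The second shows that $S^E$ maximizes revenue. So these are UCE prices.

For (b) and (c) we proceed in phases. A phase calls Algorithm 1, obtaining $f$ at total weight $\Phi$. It then discards every survivor that exceeds $f$ somewhere, leaving weight $\Phi'$. If $\Phi'\le\Phi/2$, a new phase begins. Suppose instead that $\Phi'>\Phi/2$. For each $S$, the pieces with a survivor that differs from $f$ at $S$ have weight at most $\delta\Phi\le2\delta\Phi'$.

(b) Take $\delta=1/(8m)$. Apply Lemma 8 to representatives of the remaining pieces, drawn by weight. They all lie below $f$, so $f$ is a maximum of $m$ members of $\mathcal C$. Ask $\mathrm{EQUIV}(f)$. Either we are done, or we obtain a refutation and begin a new phase.

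(c) Take $\delta=\min\{1/(8m),\varepsilon/4\}$. We claim that $f$ is the only survivor, so that $v=f$. Call a piece *open* if it has a survivor other than $f$, and suppose that one exists. The pieces are disjoint, so at most one piece of positive weight is not open, and its weight is 1. The open pieces therefore have weight at least $\Phi'/2>\Phi/4$.

Draw an open piece by weight, and take a fixed survivor other than $f$ from it. This valuation lies below $f$, and differs from $f$ on any given bundle with probability at most $4\delta\le\varepsilon$. So $f$ is an upper $\varepsilon$-decoy, a contradiction.

In both cases, every phase but the last at least halves $\Phi$. There are thus at most $D+1$ phases, step 2 runs $O(D)$ times, and the total is $O(mD+D/\delta)$ queries. □

By Lemma 7, the VCG outcome takes $O(nmt(m+k\log t))$ queries for agents in $L_k(t)$, and $O(nmt(m+t))$ queries for agents in $\mathrm{OR}^*(t)$. All three query types learn $\mathrm{OR}^*(t)$ with $O(mt(m+t))$ queries, using $\mathrm{OR}^*$ bids of at most $mt$ atoms. Theorems 1 and 2 show that neither demand nor equivalence queries can be dropped.

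Part (c) is a converse to Lemma 1(a). For a class of polynomial complexity, upper decoys are the only obstacle to learning with demand queries. This also explains why elicitation remains easy. A learner must locate every bundle on which the target falls below the manifest, while an auctioneer need only check the bundles it intends to allocate.

## 6 Conclusions and Future Work

We determined which languages $L_k$ can be learned with polynomially many queries. Demand queries succeed exactly near the two ends of the hierarchy, and equivalence queries exactly near XOR. The learning theorem for atomic languages remains valid for bids without silent atoms. Polynomial elicitation of the VCG outcome holds for every $L_k$ once prices may be XORs of $L_k$ bids.

We do not know whether this additional XOR is necessary, or whether a single short $L_k$ bid per query would do. A factor of $\sqrt{\log m}$ separates the exponents in Theorem 2. It would also be useful to replace the exhaustive bookkeeping of Algorithm 1 by calls to a winner-determination solver.

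## References

[Angluin, 1988] D Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Angluin, 1990] D Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[Balcázar *et al.*, 2002] J L Balcázar, J Castro, and D Guijarro. A new abstract combinatorial dimension for exact learning via queries. *Journal of Computer and System Sciences*, 64, 2002.

[Blum *et al.*, 2004] A Blum, J Jackson, T Sandholm, and M Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

[Bshouty, 1997] N H Bshouty. Simple learning algorithms using divide and conquer. *Computational Complexity*, 6, 1997. See also: A subexponential exact learning algorithm for DNF using equivalence queries, ECCC report TR95-060.

[Bshouty *et al.*, 1996] N H Bshouty, R Cleve, R Gavaldà, S Kannan, and C Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52, 1996.

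[Goldberg *et al.*, 2020] P W Goldberg, E Lock, and F Marmolejo-Cossío. Learning strong substitutes demand via queries. arXiv:2005.01496, 2020.

[Hegedűs, 1995] T Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[Hellerstein *et al.*, 1996] L Hellerstein, K Pillaipakkamnatt, V Raghavan, and D Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43, 1996.

[Lahaie and Lubin, 2025] S Lahaie and B Lubin. Iterative Vickrey auctions via linear programming. arXiv:2507.03252, 2025.

[Lahaie and Parkes, 2004] S Lahaie and D C Parkes. Applying learning algorithms to preference elicitation. In *Proc. ACM Conf. on Electronic Commerce*, pages 180–188, 2004.

[Lahaie *et al.*, 2005] S Lahaie, F Constantin, and D C Parkes. More on the power of demand queries in combinatorial auctions: Learning atomic languages and handling incentives. In *Proc. IJCAI*, pages 959–964, 2005.

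[Nisan, 2000] N Nisan. Bidding and allocation in combinatorial auctions. In *Proc. ACM Conf. on Electronic Commerce*, pages 1–12, 2000.

[Nisan and Segal, 2005] N Nisan and I Segal. Exponential communication inefficiency of demand queries. In *Proc. TARK*, 2005.
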